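# Exact Root-Exponential Rates for Mixture Approximation of Vanishing Densities on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many components a finite mixture needs in order to approximate a density that is not bounded away from zero. For piecewise analytic densities of this kind, we prove that Gaussian and beta mixtures reach $L_p$ error $\varepsilon$ with order $\log^2(1/\varepsilon)$ components, and no fewer. For Gaussian mixtures with free weights, means and variances, we find the exact constant whenever every singular point is an end of the support or a zero with the same order on both sides. For example, a uniform density requires $(0.4537\ldots+o(1))\log^2(1/\varepsilon)$ Gaussians in total variation. This is a counterpart, for mixtures, of the classical root-exponential law for rational approximation of $|x|$. As consequences, the maximum $h$-lifted likelihood estimator of Chiu Chong et al. (2024) has risk $O(e^{-c\sqrt k}+k\log n/n)$ for piecewise analytic targets, and the number of Gaussians selected by penalization grows as an explicit multiple of $\log^2 n$.

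## 1 Introduction

Let $\mathcal X=[0,1]$ carry Lebesgue measure, and let $X_1,\dots,X_n$ be independent draws from a density $f$ on $\mathcal X$. Given a class $\mathcal P$ of component densities, write
$$\mathcal C_k=\Big\{\sum_{j=1}^k\pi_j\varphi_j \;\Big|\; \varphi_j\in\mathcal P,\ \pi_j\ge0,\ \sum_{j=1}^k\pi_j=1\Big\}.$$
We study the class $\mathcal P_{\rm gauss}$ of all normal densities truncated to $\mathcal X$, and the class $\mathcal P_{\rm beta}$ of all beta densities. For $1\le p<\infty$, our main object is the number of components needed for accuracy $\varepsilon$:
$$k_p(f,\varepsilon)=\min\{k \mid \|f-g\|_p\le\varepsilon\text{ for some }g\in\mathcal C_k\}.$$

### 1.1 Risk bounds for densities with zeros

Li & Barron (1999) and Rakhlin et al. (2005) bounded the Kullback–Leibler (KL) risk of mixture estimators under positivity assumptions. To admit zeros, Chiu Chong et al. (2024) fixed a positive density $h$ and introduced
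$$\mathrm{KL}_h(f\,\|\,g)=\int_{\mathcal X}(f+h)\log\frac{f+h}{g+h}.$$
Their maximum $h$-lifted likelihood estimator ($h$-MLLE) maximizes
$$\ell_n(g)=\frac1n\sum_{i=1}^n\{\log(g+h)(X_i)+\log(g+h)(Y_i)\},$$
where $(Y_i)$ is an independent sample from $h$. They bounded its excess risk by $c_1/k+c_2/\sqrt n$.

Their simulations fit beta mixtures to the densities
$$f_1\propto\mathbf 1_{[0,2/5]\cup[3/5,1]},\qquad f_2(x)=4|x-1/2|.$$
The observed errors fell much faster than the bound: roughly as $1/n$ in the sample size, and as $k^{-1.87}$ and $k^{-4.36}$ in the number of components. The authors suggested that these rates are transient (their Section 4.3 and Appendix B.4). This leaves open the true rate at which mixtures approximate such targets.

### 1.2 Main contributions

We show that the rate is root-exponential, and we compute its constant. For Gaussian mixtures and a class of targets that contains $f_1$ and $f_2$,
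$$k_p(f,\varepsilon)=\{\mathfrak c_p(f)+o(1)\}\log^2(1/\varepsilon),$$
where $\mathfrak c_p(f)$ is an explicit sum of local contributions. The constant is positive even for the polynomial $12(x-1/2)^2$. In contrast, a strictly positive analytic density needs only $O(\log(1/\varepsilon))$ components. A single zero therefore changes the order of the answer.

The lower bound must cover all choices of weights, means and variances. We regard the components as point sources for the heat equation. A zero of $f$ forces their potential to be small along a curve in space and time, and each oscillation of $g$ around a suitable comparison function then needs its own source below that curve. The matching upper bound is a quadrature rule along essentially the same curve.

For beta mixtures we obtain the same upper bound, and a lower bound within an explicit factor. For both families, the nearly $1/n$ rate seen in the simulations persists when the parameter set is allowed to grow with $n$.

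### 1.3 Relevant literature

Rates for positive mixtures and smooth targets were obtained by Rousseau (2010), Kruijer et al. (2010), Shen et al. (2013), and Maugis-Rabusseau & Michel (2013). These rates are polynomial in $k$, under conditions that restrict how the target may vanish. Logarithmic numbers of components appear for certain analytic targets in Ghosal & van der Vaart (2001) and Scricciolo (2012). Nguyen (2026) characterizes KL approximability by finite Gaussian mixtures.

The closest work on optimal approximation is Ma et al. (2024). They find the required order, up to constant factors, for several classes of Gaussian location mixtures with a fixed variance. For approximation by Gaussians with signed coefficients, see Erb et al. (2019). To our knowledge, no matching bounds of the present kind were known when the variances are free.

Our model is the theorem of Newman (1964) that rational functions of degree $k$ approximate $|x|$ with error $e^{-\Theta(\sqrt k)}$. The constant in the exponent was found by Bulanov (1968), and sharper forms are due to Vyacheslavov (1975) and Stahl (2003).

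Several of our tools have earlier sources. Trapezoidal rules in a logarithmic variable are standard for exponential sums (Beylkin & Monzón, 2010; Trefethen & Weideman, 2014). Counting zeros under heat flow goes back to Sturm (see Angenent, 1988), and was applied to Gaussian mixtures by Kalai et al. (2010). We combine it with de la Vallée Poussin's alternation argument. We also use moment matching as in Ghosal & van der Vaart (2001), iterative correction of a mixing density as in Kruijer et al. (2010), and the penalized likelihood argument of Barron & Cover (1991).

### 1.4 Organization of paper

Section 2 defines the targets and the constant. Section 3 states the results, and Section 4 evaluates them in examples. The main proofs are in Appendix A, and four supporting lemmas are proved in Appendix B.

## 2 Piecewise analytic densities and their edges

**Definition 1.** A density $f$ is *piecewise analytic* if there is a finite set $\mathcal Z\subset(0,1)$ such that, on each component $I$ of $\mathcal X\setminus\mathcal Z$, either $f\equiv0$ or both of the following hold.

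1. $f$ is positive and real analytic on $I$, including at $0$ and $1$ if they belong to $I$.
2. Near each endpoint $z\in\mathcal Z$ of $I$, we have $f(x)=|x-z|^\alpha u(x)$ for $x\in I$. Here $\alpha\ge0$, and $u$ is analytic at $z$ with $u(z)>0$.

A pair $e=(z,I)$ as in item 2 is an *edge*, with exponent $\alpha_e=\alpha$. It is *outer* if $f\equiv0$ on the other side of $z$. We call $f$ *regular* if every edge is outer or shares its endpoint with an edge of the same positive exponent.

Thus $f_1$ is regular, with two outer edges of exponent $0$. The density $f_2$ is regular, with two adjoining edges of exponent $1$. Every analytic density that is positive at $0$ and $1$ is regular.

**Definition 2.** Let $\psi(\theta)=\sin^2\theta/\cos2\theta$. For an edge $e$, put
$$\beta_e=\alpha_e+\frac1p,\qquad \kappa_e=\begin{cases}\beta_e&\text{if $e$ is outer},\\ \alpha_e&\text{otherwise}.\end{cases}$$
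When $\kappa_e>0$, define
$$\omega_e=\min_{0<\theta<\pi/4}\frac{\beta_e+\kappa_e\psi(\theta)}{\theta},\qquad \mathfrak c_e=\frac{\omega_e}{4\pi\beta_e^2}.\tag{1}$$
For regular $f$, set $\mathfrak c_p(f)=\sum_e\mathfrak c_e$.

Informally, $\beta_e$ measures the relative accuracy needed at each distance from the edge. The number $\kappa_e$ measures how narrow a component must be so that its tail does not fill in the zero.

## 3 Main results

**Theorem 3.** *Let $1\le p<\infty$, let $f$ be piecewise analytic, and let $L=\log(1/\varepsilon)\to\infty$.*

*(i) If $f$ is regular and $\mathcal P=\mathcal P_{\rm gauss}$, then*
$$\lim\frac{k_p(f,\varepsilon)}{L^2}=\mathfrak c_p(f).$$

*(ii) If $f$ is regular and $\mathcal P=\mathcal P_{\rm beta}$, then*
$$\sum_e\frac{\mathfrak c_e}{(1+\beta_e)^2}\le\liminf\frac{k_p(f,\varepsilon)}{L^2}\le\limsup\frac{k_p(f,\varepsilon)}{L^2}\le\mathfrak c_p(f).$$

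*(iii) For both classes, $k_p(f,\varepsilon)=O(L^2)$. If $\operatorname{ess\,inf}f=0$, then $k_p(f,\varepsilon)\asymp L^2$. If $f$ is positive and analytic on $\mathcal X$, then $k_p(f,\varepsilon)=O(L)$.*

From now on, $h$ is a density that is bounded below by some $a>0$ and bounded above near $\mathcal Z$.

**Corollary 4.** *If $f$ is regular with at least one edge, and $\mathcal P=\mathcal P_{\rm gauss}$, then*
$$\inf_{g\in\mathcal C_k}\mathrm{KL}_h(f\,\|\,g)=\exp\Big\{-(2+o(1))\sqrt{k/\mathfrak c_2(f)}\Big\}.$$
*For $\mathcal P_{\rm beta}$, the right-hand side is an upper bound.*

For estimation, write the components as $\varphi_\eta\propto\exp(\eta_1T_1+\eta_2T_2)$ and restrict the natural parameters as follows.

- For $\mathcal P_{\rm gauss}$, take $T=(x-1,-x^2)$ and $\eta\in[-n^5,n^5]\times[1,n^5]$.
- For $\mathcal P_{\rm beta}$, take $T=(\log x,\log(1-x))$ and $\eta\in[0,n^5]^2$.

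Let $\mathcal C_{k,n}$ be the resulting $k$-component mixtures, and let $f_{k,n}$ be a measurable maximizer of $\ell_n$ over $\mathcal C_{k,n}$. Given $\lambda_n\ge42$, let $\hat k$ maximize $\ell_n(f_{k,n})-\lambda_nk\log n/n$ over $k\le n$.

**Theorem 5.** *Let $f$ be piecewise analytic. For both classes, there are positive constants depending only on $f$ and $h$ such that, for $n\ge2$ and $k\le n$,*
$$\mathbf E\,\mathrm{KL}_h(f\,\|\,f_{k,n})\le c_1e^{-c_2\sqrt k}+c_3\frac{k\log n}{n},\qquad \mathbf E\,\mathrm{KL}_h(f\,\|\,f_{\hat k,n})\le c_4\frac{\lambda_n\log^3n}{n}.$$
*Suppose also that $f$ is regular, $\mathcal P=\mathcal P_{\rm gauss}$, $\lambda_n\to\infty$ and $\lambda_n=n^{o(1)}$. Then*
$$\frac{\hat k}{\log^2n}\to\frac{\mathfrak c_2(f)}4\quad\text{in probability.}$$

**Remark 6.** If $f$ is supported inside $(0,1)$, then Theorem 3(i) also holds for untruncated Gaussian mixtures in $L_p(\mathbb R)$. The lower bound is local. The components in the upper bound have means in the support and variances below one. Their sum therefore has norm outside $\mathcal X$ at most a constant times its norm near $0$ and $1$, where $f=0$.

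## 4 Numerical values

The table below is obtained by evaluating (1). The first three targets are supported on a subinterval of $(0,1)$.

| Target | $p$ | $\alpha_e$ | $\kappa_e$ | $\mathfrak c_p(f)$ |
|---|---|---|---|---|
| Uniform | 1 | 0 | 1 | 0.4537 |
| Semicircle | 1 | 1/2 | 3/2 | 0.3025 |
| Epanechnikov | 1 | 1 | 2 | 0.2269 |
| $12(x-1/2)^2$ | 1 | 2 | 2 | 0.1350 |
| $f_1$ | 2 | 0 | 1/2 | 0.9074 |
| $f_2$ | 2 | 1 | 1 | 0.2699 |

By Corollary 4, the best $\mathrm{KL}_h$ error of $k$ Gaussians is $e^{-(c+o(1))\sqrt k}$, with $c\approx2.10$ for $f_1$ and $c\approx3.85$ for $f_2$. Beta mixtures do at least as well on this scale. Since $\mathrm{KL}_h$ dominates the squared total variation distance, Theorem 5 gives total variation risk $O(n^{-1/2}\log^{3/2}n)$ for both targets.

##  5 Conclusion

For regular densities, we have determined the asymptotic number of Gaussians needed for a given accuracy. The answer is a sum over edges, and it also governs the order selected from data.

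We have not determined the exact constant for beta mixtures. For strictly positive densities with jumps or kinks, we prove only the upper bound. Theorem 5 concerns global maximizers, and we do not claim that its power of $\log n$ in the risk is optimal.

## References

- Angenent, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390.
- Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Beylkin, G. & Monzón, L. (2010). Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28.
- Bulanov, A. P. (1968). Asymptotics for least deviation of $|x|$ from rational functions. *Mat. Sb.* 76.
- Chiu Chong, M., Nguyen, H. D. & Nguyen, T. (2024). Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. *Trans. Mach. Learn. Res.* arXiv:2404.12586.
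- Erb, W., Hangelbroek, T. & Ron, A. (2019). Anisotropic Gaussian approximation in $L_2(\mathbb R^2)$. arXiv:1910.10319.
- Ghosal, S. & van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Kalai, A. T., Moitra, A. & Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- Kruijer, W., Rousseau, J. & van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.
- Li, J. Q. & Barron, A. R. (1999). Mixture density estimation. *Adv. Neural Inf. Process. Syst.* 12.
- Ma, Y., Wu, Y. & Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- Maugis-Rabusseau, C. & Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM Probab. Stat.* 17.
- Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.
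- Nguyen, H. D. (2026). Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.
- Rakhlin, A., Panchenko, D. & Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM Probab. Stat.* 9.
- Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38.
- Scricciolo, C. (2012). Adaptive Bayesian density estimation using Pitman–Yor or normalized inverse-Gaussian process kernel mixtures. arXiv:1210.8094.
- Shen, W., Tokdar, S. T. & Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.
- Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190.
- Trefethen, L. N. & Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Rev.* 56.
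- Vyacheslavov, N. S. (1975). On the uniform approximation of $|x|$ by rational functions. *Dokl. Akad. Nauk SSSR* 220.

## A Proofs of main results

### A.1 Preliminaries

Throughout, $L=\log(1/\varepsilon)$ is large. The positive constants $C,c$ may depend on $f$, $p$ and fixed auxiliary parameters, but not on $\varepsilon$. We write $\phi_t$ for the centred normal density with variance $t$, and $Z,Z'$ for independent standard normal variables.

A *positive sum* is a linear combination of components with positive coefficients. If a positive sum is within $\varepsilon$ of $f$ in $L_p$, then its normalization is within $C\varepsilon$. We may therefore ignore normalizing constants.

At an edge, we drop the subscript $e$. We translate and reflect so that $f(x)=x^\alpha u(x)$ for small $x>0$. With $\Lambda=L/\beta$, we have
$$\varepsilon x^{-1/p}=x^\alpha e^{-\beta(\Lambda+\log x)}.\tag{2}$$
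Let $\theta$ be a minimizer in (1), so that $\omega\theta=\beta+\kappa\psi(\theta)$. Part (a) of the next lemma controls the upper bound, and part (b) controls the lower bound.

**Lemma 7.** *(a) For real $t$ and $|\vartheta|<\pi/4$, we have $-\operatorname{Re}(te^{i\vartheta}-1)^2\le\psi(\vartheta)$.*

*(b) On the line $\operatorname{Re}\zeta=1+\psi(\theta)$, we have $\Psi(\zeta):=\kappa\operatorname{Re}(\zeta-1)^2+\omega|\arg\zeta|\le\beta$.*

For a positive sum $g=\sum_jw_j\phi_{t_j}(\cdot-\mu_j)$, we call the points $(\mu_j,t_j)$ its *sources*, and set
$$U(y,t)=\sum_{j:\,t_j>t}w_j\phi_{t_j-t}(y-\mu_j).$$
Then $U(\cdot,0)=g$. Away from the sources, $U$ is smooth and solves
$$\partial_tU+\tfrac12\partial_y^2U=0.\tag{3}$$

**Lemma 8.** *Let $D=\{(y,t)\mid y_0\le y\le y_1,\ 0\le t\le T(y)\}$, where $T$ is positive and continuous. Let $\Gamma$ consist of the top and the two vertical sides of $D$, and let $V$ be a smooth solution of (3) on $D$. Suppose that $\Gamma$ contains no source and that $U<V$ on $\Gamma$.*

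*Let $x_1<x_1'<x_2<\dots<x_m$ lie in $(y_0,y_1)$. If $g-V(\cdot,0)$ is positive at every $x_i$ and negative at every $x_i'$, then $D$ contains at least $m$ sources.*

**Lemma 9.** *Let $t>0$ and $0<\gamma\le1$, and suppose that*
$$|t_j-t|+(y-\mu_j)^2\ge\gamma^2t\quad\text{for all }j.\tag{4}$$
*Then, for every real $x$,*
$$U(y,t)\le2\gamma^{-1}g(x)\exp\{(1+\gamma^2)(y-x)^2/(2t)\}.$$

The last lemma approximates a function away from its singularities, using $O(L)$ components per scale.

**Lemma 10.** *Fix $B\ge1$. Let $x_{-1}<\dots<x_{N+1}$ lie in $[-1,2]$, with $2\le N\le BL$. Suppose that the gaps $r_i=x_{i+1}-x_i$ satisfy*
$$r_i\ge e^{-BL},\qquad \tfrac12\le r_{i+1}/r_i\le2,\qquad \max\{r_i,x_i(1-x_i)\}\ge1/B.$$
*Let $F$ be a function on $[x_{-1},x_{N+1}]\cap\mathcal X$. For $0\le i<N$, let $F_i$ be holomorphic on $D_i=\{|\zeta-x_i|\le20r_i\}$, with $|F-F_i|\le e^{-L^2}$ where both are defined. Suppose that, for real $x\in D_i$ and all $\zeta\in D_i$,*
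$$0<F_i(x)\le B,\qquad |F_i(\zeta)|\le C_iF_i(x)\exp\{C_iL|\zeta-x|^2/r_i^2\},\tag{5}$$
*where the $C_i$ are bounded independently of $L$.*

*Then, for either component class and large $L$, there is a positive sum $g$ with at most $L\sum_i\Xi(C_i)$ terms such that $\|g-\chi F\|_p\le e^{-BL}$. Here $0\le\chi\le1$, $\chi=1$ on $[x_1,x_{N-1}]$, and $\chi=0$ outside $[x_{-1},x_{N+1}]$. The increasing function $\Xi$ depends only on $B$ and $p$. The natural parameters of the terms are $O(L/\min_ir_i^2)$.*

We apply Lemma 10 on each interval $I$ where $f>0$, using a *graded grid*
$$x_{i+1}=x_i+c_0\min\{1,\operatorname{dist}(x_i,\mathcal Z)\}.$$
The grid stops near each endpoint of $I$ in $\mathcal Z$, and runs three steps past an endpoint $0$ or $1$. We fix $c_0$ so small that $f$ extends to every $D_i$ with $|f(\zeta)|\le2f(x)$.

### A.2 Lower bounds

Consider an edge with $\kappa>0$. For $0<\rho<1$, put $\Delta=e^{-\rho\Lambda}$. Let $\mathcal W=[-\Delta,\Delta]$ if the edge is outer, and $\mathcal W=[0,\Delta]$ otherwise. We assume only that
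$$\|\min\{|f-g|,1\}\|_{L_p(\mathcal W)}\le\varepsilon.\tag{6}$$

**Proposition 11.** *If a positive sum $g$ of at most $L^3$ Gaussians satisfies (6), then at least $\{(1-\rho)^2-o(1)\}\mathfrak c_eL^2$ of its terms have means in $(0,\Delta)$.*

*Proof.* **The region.** Fix a small $\delta>0$. Take
$$\lambda\in[\sqrt L,\sqrt L+1],\qquad y_0\in[e^{-(1-\delta)\Lambda},2e^{-(1-\delta)\Lambda}],\qquad y_1\in[\Delta/2,\Delta],$$
and define
$$v(y)=\Lambda-\lambda+\log y,\qquad T(y)=\frac{y^2}{2\kappa v(y)}.$$
Then $v\asymp L$ on $[y_0,y_1]$.

We can choose $\lambda,y_0,y_1$ so that $g(y_0),g(y_1)\le C$ and (4) holds on $\Gamma$ with $\gamma=L^{-5}$. Indeed, the subset of $\mathcal W$ where $|f-g|\ge1$ has measure at most $\varepsilon^p\le e^{-\Lambda}$. Since $T(y)\le y^2$, each source excludes a fraction $O(L^{-5})$ of the candidates for $y_0$ and $y_1$. The top lies in the level set
$$\Lambda+\log y-y^2/(2\kappa t)=\lambda.$$
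The left side changes by $O(L^{-4})$ under relative changes of order $L^{-5}$ in $y$ and $t$. Each source therefore excludes an interval of length $O(L^{-4})$ for $\lambda$. There are at most $L^3$ sources, so valid choices remain.

**The potential on the boundary.** Lemma 9 with $x=y$ gives $U\le CL^5$ on the vertical sides.

For the top, fix $y$. If the edge is outer, (6) gives a point $x\in[-y/L,0]$ with $g(x)\le\varepsilon(L/y)^{1/p}$. Otherwise $\alpha>0$, and (6) gives $x\in[0,e^{-\Lambda}]$ with $|f-g|(x)\le e^{-\alpha\Lambda}$, so that $g(x)\le Ce^{-\alpha\Lambda}$. In both cases,
$$g(x)\le CLy^\alpha e^{-\kappa(v(y)+\lambda)},\qquad |y-x|\le(1+1/L)y.$$
Lemma 9 now yields
$$U(y,T(y))\le CL^6e^{-\kappa\lambda}y^\alpha=o(y^\alpha).\tag{7}$$

**The comparison function.** Let $F$ be holomorphic in the right half-plane, with locally uniform polynomial growth on vertical lines. Then
$$\mathcal EF(y,t)=\mathbf E\,F(y+i\sqrt tZ)$$
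solves (3) and equals $F$ at $t=0$. It is real if $F$ is real on the positive axis. Since $t/y^2\le C/L$ on $D$, for each fixed real $m$ we have
$$\mathcal E(x^m)(y,t)=\{1+o(1)\}y^m\quad\text{uniformly on }D.\tag{8}$$

Consider the oscillating function
$$G(x)=L^{-1}x^\alpha e^{-\beta v(x)}\cos\{\omega v(x)^2/2\}.$$
Write $v=v(y)$. For $\operatorname{Re}\zeta\ge1$,
$$|G(y\zeta)|\le L^{-1}y^\alpha|\zeta|^C\exp\{-\beta v+\omega v|\arg\zeta|\}.$$
Hence $|\mathcal EG|\le e^{BL}/10$ on $D$, for some constant $B$. On the top,
$$\mathcal EG=\sqrt{\kappa v/\pi}\int_{\operatorname{Re}\zeta=1}G(y\zeta)e^{\kappa v(\zeta-1)^2}\,\frac{d\zeta}{i}.$$
Shift the contour to the line of Lemma 7(b). There $e^{v\Psi}\le e^{(v-1)\beta}e^{\Psi}$, and $|\zeta|^Ce^\Psi$ is integrable. Therefore
$$|\mathcal EG(y,T(y))|\le CL^{-1/2}y^\alpha.\tag{9}$$

Let $P$ be the Taylor polynomial of $u$ of degree $M$, where $M$ is a large constant. Put
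$$F(x)=x^\alpha P(x)+G(x)+e^{BL}\{(x/y_1)^M+(y_0/x)^M\},\qquad V=\mathcal EF.$$
By (8) and (9), $V\ge u(0)y^\alpha/2$ on the top, and $V\ge e^{BL}/2$ on the vertical sides. With (7), this gives $U<V$ on $\Gamma$.

**Counting oscillations.** Restrict to those $x$ with $2\delta\Lambda\le v(x)\le(1-\rho-\delta)\Lambda$. If $M$ is large enough, then $|F-f-G|\le\varepsilon^2x^\alpha$ there.

Each full period of the cosine contains an interval where it is at least $1/2$, and one where it is at most $-1/2$. These intervals have length at least $cx/L$. By (2) and (6), each contains a point at which
$$|f-g|\le CLe^{-\beta\lambda}x^\alpha e^{-\beta v(x)}=o(|G|).$$
Thus $g-F$ takes the sign of $-G$ at these points, and the signs alternate. The number of full periods is
$$\frac{\omega\Lambda^2}{4\pi}\{(1-\rho-\delta)^2-4\delta^2\}-O(1).$$
Apply Lemma 8, note that $\omega\Lambda^2/(4\pi)=\mathfrak c_eL^2$, and let $\delta\to0$. ∎

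**Proposition 12.** *Let $\rho=\beta/(1+\beta)$. If a mixture $g$ of at most $L^{5/2}$ beta densities satisfies (6), then at least $\{(1+\beta)^{-2}-o(1)\}\mathfrak c_eL^2$ of its components are nonconstant and have a critical point in $(0,\Delta)$.*

*Proof.* Let $e^{l}$ be a weighted component, and let $m$ be one plus the sum of its shape parameters. In a fixed neighbourhood of the edge, the first three derivatives of $l$ are $O(m)$, and $l''\le C-cm$. Since $\int e^l\le1$, we have $e^l\le Cm$ on $\mathcal W$.

Let $x_1$ maximize $l$ on $\mathcal W$, choosing an endpoint if $l$ is constant. Define the Gaussian term $e^Q$ by
$$Q(x)=l(x_1)+l'(x_1)(x-x_1)+\tfrac12\min\{l''(x_1),-1\}(x-x_1)^2.$$
The minimum alters the Taylor coefficient only when $m$ is bounded. The mean of $e^Q$ is interior to $\mathcal W$ only if it equals $x_1$ and $l'(x_1)=0$.

Let $x\in\mathcal W$. If $m(x-x_1)^2\le L^2+\log^2m$, then
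$$|l-Q|\le Cm|x-x_1|^3+C\Delta^2\le CL^2\Delta.$$
For $\log m\le4\Lambda$, the last step uses $|x-x_1|\le2\Delta$. For larger $m$, it uses $m|x-x_1|^3\le Cm^{-1/2}\log^3m$.

If instead $m(x-x_1)^2>L^2+\log^2m$, then $m$ is large. Since $l'(x_1)(x-x_1)\le0$, both $e^l$ and $e^Q$ are at most $Cm\,e^{-cm(x-x_1)^2}\le\varepsilon^3$.

The sum $\tilde g$ of the Gaussian terms therefore satisfies $|g-\tilde g|\le CL^2\Delta g+\varepsilon^2$ on $\mathcal W$. It follows that
$$\min\{|f-\tilde g|,1\}\le2\min\{|f-g|,1\}+CL^2\Delta f+\varepsilon^2.$$
As $\Delta^{1+\beta}=\varepsilon$, the right side has $L_p(\mathcal W)$ norm at most $L^3\varepsilon$. Apply Proposition 11 with this accuracy and any $\rho'\in(\rho,1)$, and let $\rho'\downarrow\rho$. ∎

### A.3 Upper bounds

Let $f$ be regular, and place the endpoint $z$ of an edge at the origin. Let $\mathcal S=\{1\}$ if the edge is outer, and $\mathcal S=\{-1,1\}$ otherwise. Then $f(\sigma x)=x^\alpha u_\sigma(x)$ for $\sigma\in\mathcal S$ and small $x>0$.

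For small $r\ne0$ and $A>0$, each component class contains a unimodal member that near the origin is proportional to
$$\exp\{-A\,q(x,r)(x/r-1)^2\},\tag{10}$$
where $q$ is holomorphic near $(0,0)$ and $q(0,0)=1$. For Gaussians, $q\equiv1$. For betas, take $(z+x)^{m(z+r)}(1-z-x)^{m(1-z-r)}$ with $m=2z(1-z)A/r^2$.

Write $x=\sigma e^{v-\Lambda}$ and $r=\sigma'e^{s-\Lambda}$, and define a matrix indexed by $\mathcal S$:
$$\mathcal K_{\sigma\sigma'}(v,s)=e^{\alpha(s-v)}\sqrt{\kappa s/\pi}\,\exp\{-\kappa s\,q(x,r)(\sigma\sigma'e^{v-s}-1)^2\}.$$
For fixed $s$ and $\sigma'$, the function $|x|^\alpha\mathcal K_{\sigma\sigma'}(v,s)$ is a positive multiple of the single component (10).

Fix a small $\delta>0$, and fix $\theta_0\in(0,\theta)$ with $\theta+\theta_0<\pi/4$. We consider complex $s,v$ with real parts in $[\delta\Lambda/2,\Lambda-\sqrt L/3]$ and imaginary parts $o(L)$. Then $q=1+O(e^{-\sqrt L/3})$. Put $d=\operatorname{Re}(s-v)$. For a sufficiently large constant $H\ge3$, the following estimates hold entrywise.

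- **(K1)** If $d\ge3$, then $|\mathcal K|\le e^{-cL}$.
- **(K2)** If $d\le1-H$, $|\operatorname{Im}s|\le\theta$ and $|\operatorname{Im}v|\le\theta_0$, then $|\mathcal K|\le\exp(-cLe^{-2d})\le\varepsilon^2$.
- **(K3)** If $d\ge-H-1$ and $|\operatorname{Im}s|\le\theta$, then
$$|\mathcal K|\le C\sqrt L\exp\{\alpha d-\kappa\operatorname{Re}s\,\operatorname{Re}(\sigma\sigma'e^{v-s}-1)^2\}.$$
- **(K4)** Suppose that $s-v=d$ is real and $|d|\le H$. If $\sigma=\sigma'$ and $|d|\le L^{-2/5}$, then
$$\mathcal K=\sqrt{\kappa v/\pi}\,e^{-\kappa vd^2}\{1+O(L^{-1/5})\}.$$
Otherwise, $|\mathcal K|\le\exp(-cL^{1/5})$.

For (K1), use $|(\pm e^{v-s}-1)^2-1|\le3e^{-d}$ and $|s|\le2\operatorname{Re}s$. These give
$$\log|\mathcal K|\le\alpha d-\kappa(\operatorname{Re}v+d)(1-6e^{-d})+O(\log L),$$
which suffices because $\kappa\ge\alpha$. For (K2), the argument of $sq(\pm e^{v-s}-1)^2$ stays in a compact subinterval of $(-\pi/2,\pi/2)$ once $H$ is large. Estimates (K3) and (K4) follow directly from the definition and Taylor's formula.

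Let $\Theta(s)=\omega s^2/(4\pi)$, and call $s>0$ a *node* if $\Theta(s)$ is an integer. There are at most $\mathfrak c_eL^2$ nodes below $\Lambda$.

Put $J=\lceil12L/\log L\rceil$. We use nested rectangles $\Omega_0\supset\dots\supset\Omega_J$, symmetric about the real axis, with real sections $[a_j,b_j]$. The first has $a_0=\delta\Lambda/2$, $b_0\in[\Lambda-\sqrt L-1,\Lambda-\sqrt L]$, and half-height $(H+3)J+1$. At each step, every side moves inward by between $H+2$ and $H+3$. We arrange that $\Theta(b_j)\in\mathbb Z+\frac12$. Since $J=o(L)$, we have $a_J\le\delta\Lambda$ and $b_J=\Lambda-o(L)$.

For a holomorphic $w:\Omega_j\to\mathbb C^{\mathcal S}$ that is real on the real axis, let $\|w\|_j$ be its supremum norm, and set
$$S_jw(v)=\sum_{\text{nodes }s\in\Omega_j}\frac{\mathcal K(v,s)w(s)}{\Theta'(s)}.$$

**Lemma 13.** *Write $y=\operatorname{Im}v$, and let $j<J$.*

*(a) If $|y|\le\theta_0$, then $|S_jw(v)|\le Ce^{CLy^2}\|w\|_j$.*

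*(b) There is a holomorphic $w^+$ on $\Omega_{j+1}$, real on the real axis, with $\|w^+\|_{j+1}\le L^{-1/6}\|w\|_j$, such that for $v\in\Omega_{j+1}$ and $|y|\le\theta_0$,*
$$|S_jw(v)-w(v)+w^+(v)|\le CL^2e^{-\beta\operatorname{Re}v+CL|y|}\|w\|_j.$$

*Proof.* Assume that $\|w\|_j=1$.

(a) By (K1) and (K2), only nodes with $1-H\le d\le3$ matter. For these, (K3) gives $|\mathcal K|\le C\sqrt L\,e^{-cLd^2+CLy^2}$. The node spacing and $1/\Theta'$ both have order $1/L$, so summation proves the claim.

(b) Put $G(s)=\mathcal K(v,s)w(s)$. Choose a real $a'$ within distance one of $\operatorname{Re}v-H$, with $\Theta(a')\in\mathbb Z+\frac12$. Let $\Gamma_\pm$ be the polygonal paths through $a'$, $a'\pm i\theta$, $b_j\pm i\theta$ and $b_j$. The residue theorem, applied to $G\cot(\pi\Theta)$, gives
$$\sum_{\text{nodes }s\in(a',b_j)}\frac{G(s)}{\Theta'(s)}=\int_{a'}^{b_j}G\,ds+\sum_\pm\int_{\Gamma_\pm}\frac{G\,ds}{e^{\mp2\pi i\Theta}-1}.\tag{11}$$
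For large $L$, the denominators have modulus at least one on the vertical pieces. On the horizontal pieces, they have modulus at least $\frac12e^{\omega\theta\operatorname{Re}s}$.

For all $v\in\Omega_{j+1}$, define
$$\mathcal Aw(v)=\int_{v-H}^{b_j}G\,ds+\sum_\pm\int_{b_j\pm i\theta}^{b_j}\frac{G\,ds}{e^{\mp2\pi i\Theta}-1},\qquad w^+=w-\mathcal Aw.$$
This is holomorphic in $v$, and real for real $v$. Evaluate the first integral horizontally to $b_j+iy$, and then vertically. By (K1) and (K4), everything except the diagonal part with $|d|\le L^{-2/5}$ contributes $O(\exp(-cL^{1/5}))$. On that part, Cauchy's estimate gives $w(v+d)=w(v)+O(L^{-2/5})$. Hence $\mathcal Aw=w+O(L^{-1/5})$, which bounds $w^+$.

It remains to compare $S_jw$ with $\mathcal Aw$ when $|y|\le\theta_0$. By (K2), the nodes below $a'$, the left vertical pieces in (11), and the segment from $v-H$ to $a'$ contribute $O(L^2\varepsilon^2)$. On the horizontal pieces, (K3) and Lemma 7(a) bound the integrand by
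$$C\sqrt L\exp\big\{\alpha d+[\kappa\psi(\theta+|y|)-\omega\theta]\operatorname{Re}s\big\}\le C\sqrt L\exp\{\alpha d-\beta\operatorname{Re}s+CL|y|\}.$$
Since $\beta\ge\alpha$ and $d\ge-H-1$, this is at most $C\sqrt L\,e^{-\beta\operatorname{Re}v+CL|y|}$. The pieces have length $O(L)$, which completes the proof. ∎

**Proposition 14.** *Let $f$ be regular, and let $\delta>0$ be small. For either class and small $\varepsilon$, there is a positive sum with at most $\{\mathfrak c_p(f)+\delta\}L^2$ terms that lies within $\varepsilon^{1-2\delta}$ of $f$ in $L_p$. Its natural parameters are $O(L\varepsilon^{-2p})$.*

*Proof.* **The sum near an edge.** Fix a large constant $M$, and put
$$\tau(v)=\tfrac12e^{M(v-b_0)},\qquad w_{0,\sigma}(v)=u_\sigma(e^{v-\Lambda})\{1-\tau(v)\}.$$
The factor $1-\tau$ leaves a positive remainder, to which we will apply Lemma 10. Since $|\tau|\le1/2$ on $\Omega_0$, the norm $\|w_0\|_0$ is bounded independently of $M$. Let $w_{j+1}=w_j^+$, so that $\|w_j\|_j\le CL^{-j/6}$.

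Let $g_z$ be the sum of components (10) given near the origin by
$$g_z(\sigma e^{v-\Lambda})=e^{\alpha(v-\Lambda)}\sum_{j<J}(S_jw_j)_\sigma(v).$$
All the $S_j$ use the same nodes. The coefficient at a node $s$ on side $\sigma$ is a positive multiple of $w_{0,\sigma}(s)+O(L^{-1/6})$, and $w_{0,\sigma}(s)\ge u_\sigma(0)/3$. Thus $g_z$ is a positive sum with at most $\mathfrak c_eL^2$ terms per edge.

Put $R=f-g_z$. Apply Lemma 13(b) to the indices below $j$, and Lemma 13(a) to the rest. For $1\le j\le J$, $v\in\Omega_j$ and $|y|\le\theta_0$, telescoping gives
$$e^{-\alpha(v-\Lambda)}R=u_\sigma\tau+O\big(L^{-j/6}e^{CLy^2}\big)+O\big(L^2e^{-\beta\operatorname{Re}v+CL|y|}\big).\tag{12}$$
The constants here do not depend on $M$. Note that $L^{-J/6}\le\varepsilon^2$.

Define $v_*$ by $\tau(v_*)=e^{\delta L-\beta v_*}$. Then
$$\Lambda-v_*=\frac{(1-\delta)L}{M+\beta}+O(\sqrt L),\tag{13}$$
so $\delta\Lambda+1<v_*<b_J-1$.

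**Where the remainder is negligible.** There are three regions.

First, let $\delta\Lambda\le v\le v_*+1$. By (2) and (12) with $j=J$, we have $|R|\le C\varepsilon^{1-\delta}|x|^{-1/p}$. The $L_p$ norm on this region is $O(L\varepsilon^{1-\delta})$.

Second, let $|x|\le x_\delta:=e^{-(1-\delta)\Lambda}$. A term of $g_z$ whose mode lies in this interval has height $O(x_\delta^\alpha)$. Any other term is largest at an endpoint, where Lemma 13(a) gives the same bound. Hence $R$ has norm $O(L^2x_\delta^\beta)=O(L^2\varepsilon^{1-\delta})$ here.

Third, let the edge be outer, so that $\kappa=\beta$, and let $-e^{-\sqrt L/2}\le x<0$. The term at node $s$ is at most $Cr^\alpha e^{-\beta s}e^{-|x|/r}$. Its norm is $O(r^\beta e^{-\beta s})=O(\varepsilon)$, so the total is $O(L^2\varepsilon)$.

In addition, (K2) and unimodality give
$$g_z(x)\le e^{-L^3}\quad\text{for }|x|\ge\tfrac12e^{-\sqrt L/2}.\tag{14}$$

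**Where the remainder is positive.** Construct $g_z$ at every endpoint of an edge, and let $F=f-\sum_zg_z$. On each interval where $f>0$, use a graded grid whose extreme point at each edge has $v\in[v_*,v_*+\frac12]$. Take $c_0$ so small that, on a disc near an edge, $v$ stays within $\theta_0$ of its central value $v_i$. By (13), there are $O(L/M+\sqrt L)$ discs.

If $\operatorname{dist}(x_i,\mathcal Z)\ge e^{-\sqrt L/2}$, take $F_i=f$. Otherwise, take $F_i=R$ for the nearby edge. By (14), $|F-F_i|\le e^{-L^2}$. We verify (5) for $F_i=R$ in three cases.

*Case 1: $v_i\le b_1-1$.* Let $j\le J$ be the largest index with $v_i\le b_j-1$. On the disc,
$$|\tau|\ge c\,e^{\delta L-\beta\operatorname{Re}v},\qquad\text{and}\qquad |\tau|\ge\tfrac12e^{-M\{(j+1)(H+3)+2\}}\ \text{ if }j<J.$$
Thus $L^{-j/6}=o(|\tau|)$, uniformly in $j\ge1$. Also, $CL|y|\le\delta L/2+C^2Ly^2/(2\delta)$. By (12),
$$R=e^{\alpha(v-\Lambda)}u_\sigma\tau\,\{1+o(1)e^{C'Ly^2}\},$$
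where $C'$ does not depend on $M$. For large $L$, we have $e^{2Mt}\le2e^{Lt^2}$ for all real $t$, which controls the variation of $\tau$. Hence (5) holds with $C_i$ independent of $M$.

*Case 2: $b_1-1<v_i\le b_0+H$.* There are $O(1)$ such discs. For real $v$ in the disc, (K4) and a Riemann sum show that the same-side nodes within distance one of $v$ have total kernel weight at most $1+o(1)$. By (K1), (K2) and (K4), all other nodes contribute $o(1)$. At the nearby nodes, $\tau\ge\frac12e^{-M(H+6)}$. Finally, the sums $S_jw_j$ with $j\ge1$ total $o(1)$. Therefore $R\ge c_Mf$ on the real diameter, for some $c_M>0$. Lemma 13(a) now gives (5), with $C_i$ depending on $M$.

*Case 3: $v_i>b_0+H$.* By (K2), $R=\{1+o(1)\}f$ on the disc. So (5) holds with $C_i$ independent of $M$.

Apply Lemma 10, with $B$ independent of $M$. It adds at most $\{C''/M+o(1)\}L^2$ terms, where $C''$ does not depend on $M$. The set where its cutoff differs from one is covered by the three negligible regions and (14). The total error is $O(L^2\varepsilon^{1-\delta})\le\varepsilon^{1-2\delta}$. Taking $M>2C''/\delta$ gives the stated number of terms. All scales $|r|$ and $r_i$ are at least $c\varepsilon^p$, which gives the bound on the parameters. ∎

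### A.4 Proofs of the theorems

*Proof of Theorem 3.* The upper bounds in (i) and (ii) follow from Proposition 14 as $\delta\to0$.

For the lower bounds, we may assume that there are at most $L^{5/2}$ components. The intervals $(0,\Delta)$ belonging to different edges are disjoint. A Gaussian has one mean, and a nonconstant beta density has at most one critical point in the interior of $\mathcal X$. The counts in Propositions 11 and 12 can therefore be summed over edges. In the Gaussian case, let $\rho\to0$.

For (iii), apply Lemma 10 to $f$ on graded grids that stop at distance of order $\varepsilon^p$ from $\mathcal Z$. The omitted intervals contribute $O(\varepsilon)$ to the error. There are $O(L)$ discs, or $O(1)$ if $\mathcal Z$ is empty, and the parameters are $O(L\varepsilon^{-2p})$. If $\operatorname{ess\,inf}f=0$, then some edge is outer or has a positive exponent. That edge has $\kappa>0$, so Propositions 11 and 12 apply. ∎

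*Proof of Corollary 4.* Put $\mathsf H^2(g)=\int(\sqrt{f+h}-\sqrt{g+h})^2$. Let $\mathcal N$ be a neighbourhood of $\mathcal Z$ on which $h$ is bounded. For every density $g$,
$$c\|\min\{|f-g|,1\}\|_{L_2(\mathcal N)}^2\le\mathsf H^2(g)\le\mathrm{KL}_h(f\,\|\,g)\le\min\{C\mathsf H^2(g),\,a^{-1}\|f-g\|_2^2\}.\tag{15}$$
The first inequality holds because $f+h$ is bounded on $\mathcal N$. For the others, put $t=(f+h)/(g+h)$, which is at most $1+\|f\|_\infty/a$. On this range,
$$(\sqrt t-1)^2\le t\log t-t+1\le\min\{C(\sqrt t-1)^2,(t-1)^2\}.$$
Multiplying by $g+h$ and integrating gives (15).

Our lower bounds used only (6). Hence (15) transfers both bounds for $p=2$ to $\mathrm{KL}_h$, and inverting the relation between $k$ and $\varepsilon$ proves the result. ∎

*Proof of Theorem 5.* Let $g\in\mathcal C_{k,n}$ with $k\le n$. Round its natural parameters down, and its weights up, to multiples of $n^{-2}$. We have $T_1,T_2\le0$, and the log-normalizing constants have gradients $O(\log n)$. After multiplying by a fixed factor $1+O(1/n)$, we obtain $\bar g\ge g$ with $\int\bar g\le1+C/n$. There are at most $n^{20k}$ such functions, and $\mathsf H^2(g)\le2\mathsf H^2(\bar g)+C/n$.

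By independence and the arithmetic–geometric mean inequality,
$$\mathbf E\exp\Big[\frac n2\{\ell_n(\bar g)-\ell_n(f)\}\Big]\le\Big\{\frac12\int\sqrt{(f+h)(\bar g+h)}\Big\}^{2n}\le Ce^{-n\mathsf H^2(\bar g)/2}.$$
Therefore the random variable
$$\mathcal Y=\sum_{k\le n}n^{-21k}\sum_{\bar g}\exp\Big[\frac n2\{\ell_n(\bar g)-\ell_n(f)+\mathsf H^2(\bar g)\}\Big]$$
satisfies $\mathbf E\log\mathcal Y\le C$. By (15) and $\ell_n(g)\le\ell_n(\bar g)$, simultaneously for all $k\le n$ and $g\in\mathcal C_{k,n}$,
$$c\,\mathrm{KL}_h(f\,\|\,g)\le\ell_n(f)-\ell_n(g)+\frac{42k\log n+2\log\mathcal Y+C}{n}.\tag{16}$$

For $p=2$ and small $\varepsilon\ge1/n$, the approximants constructed above satisfy the parameter restrictions. Take $\varepsilon=\max\{e^{-c\sqrt k},1/n\}$ in the proof of Theorem 3(iii). This gives $g^*\in\mathcal C_{k,n}$ with $\mathrm{KL}_h(f\,\|\,g^*)\le C\varepsilon^2$. Put $g=f_{k,n}$ in (16), use $\ell_n(f_{k,n})\ge\ell_n(g^*)$, and take expectations. This proves the first bound. Bounded values of $k$ or $n$ are absorbed into the constants, since $\mathrm{KL}_h\le2\log(1+\|f\|_\infty/a)$.

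Next, choose $g^*\in\mathcal C_{k^*,n}$ with $\mathrm{KL}_h(f\,\|\,g^*)\le C/n$ and $k^*=O(\log^2n)$. The definition of $\hat k$ and (16) give
$$c\,\mathbf E\,\mathrm{KL}_h(f\,\|\,f_{\hat k,n})+(\lambda_n-42)\frac{\log n}{n}\,\mathbf E\hat k\le\frac{\lambda_nk^*\log n+C}{n}.\tag{17}$$
This proves the second bound.

Under the final assumptions, fix $\delta>0$. Proposition 14 allows $k^*\le\{\mathfrak c_2(f)/4+\delta\}\log^2n$. Since $\delta$ is arbitrary and $\lambda_n\to\infty$, (17) gives
$$\limsup\mathbf E\hat k/\log^2n\le\mathfrak c_2(f)/4.$$
By Markov's inequality, $\mathrm{KL}_h(f\,\|\,f_{\hat k,n})\le n^{-1+\delta}$ with probability tending to one. On this event, (15) and Proposition 11 give
$$\hat k\ge\{(1-\delta)^2\mathfrak c_2(f)/4-o(1)\}\log^2n.$$
These two bounds, with $\delta$ arbitrary, imply convergence in probability. ∎

## B Auxiliary proofs

### B.1 Proof of Lemma 7

For (a), the quadratic $-t^2\cos2\vartheta+2t\cos\vartheta-1$ has maximum $\psi(\vartheta)$.

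For (b), minimality of $\theta$ gives $\omega=\kappa\psi'(\theta)=\kappa\sin2\theta/\cos^22\theta$. Put $\xi=1+\psi(\theta)=\cos^2\theta/\cos2\theta$. By symmetry, it suffices to consider
$$\Psi(\xi+iy)=\kappa\{(\xi-1)^2-y^2\}+\omega\arctan(y/\xi),\qquad y\ge0.$$
This function is concave in $y$. At $y=\xi\tan\theta=\frac12\tan2\theta$, its derivative is $-\kappa\tan2\theta+\omega\cos2\theta=0$. Its value there is $-\kappa\psi(\theta)+\omega\theta=\beta$. ∎

### B.2 Proof of Lemma 8

Put $W=U-V$, and let $k$ be the number of terms of $g$. Choose a large $M>\sup_D|V|$, and define
$$\mathcal B_j=\{(y,t)\mid t<t_j,\ w_j\phi_{t_j-t}(y-\mu_j)>M\}.$$
These sets are path connected, and they shrink to the sources as $M\to\infty$. For large $M$, each is contained in $D$ or disjoint from $D$, according to the location of its source. We have $W>0$ on $\mathcal B_j\cap D$. Every point of $D$ with $W\ge(k+1)M$ lies in some $\mathcal B_j$. We also take $M>\max_iW(x_i,0)$.

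Let $B_t$ be a Brownian motion. Its graph almost surely misses the sources, so $W(B_t,t)$ is a continuous local martingale until the graph reaches $\Gamma$.

Start at $x_i$, and stop when $W$ reaches $0$ or $(k+1)M$. This happens before the graph reaches $\Gamma$, where $W<0$. By optional stopping, the upper level is reached with positive probability. Hence a path in $\{W>0\}$ joins $(x_i,0)$ to some $\mathcal B_j\subset D$.

Now start at $x_i'$, and stop when $W=0$ or the graph reaches $\Gamma$. Since $W\ge-M$, optional stopping gives a path in $\{W<0\}$ from $(x_i',0)$ to $\Gamma$.

Suppose that $x_i<x_l$ were joined to the same $\mathcal B_j$. Then a path in $\{W>0\}$ would join $(x_i,0)$ to $(x_l,0)$. Since $D$ is a topological disc, it would meet the negative path from $(x_i',0)$ to $\Gamma$, which is impossible. The $m$ points therefore lead to distinct sources in $D$. ∎

### B.3 Proof of Lemma 9

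Fix $j$ with $s=t_j-t>0$, and let $s'=\max\{s,\gamma^2t/2\}$. If $s'>s$, then (4) gives $(y-\mu_j)^2\ge s'$. Since $\phi_s(d)$ increases in $s$ for $s\le d^2$, in all cases $\phi_s(y-\mu_j)\le\phi_{s'}(y-\mu_j)$.

Put $t'=t_j-s'\ge t/(1+\gamma^2)$. By the Cauchy–Schwarz inequality,
$$\frac{(x-\mu_j)^2}{t_j}\le\frac{(x-y)^2}{t'}+\frac{(y-\mu_j)^2}{s'}.$$
Therefore
$$\phi_{s'}(y-\mu_j)\le\sqrt{t_j/s'}\;\phi_{t_j}(x-\mu_j)\,e^{(x-y)^2/(2t')}.$$
As $t_j/s'\le3/\gamma^2$, multiplying by $w_j$ and summing proves the lemma. ∎

### B.4 Proof of Lemma 10

Put $B'=p(4B+1)$. Constants attached to the $i$th disc may depend on $C_i$, $B$ and $p$.

**Positive deconvolution.** Rescale so that $x_i=0$ and $r_i=1$. Let $\sigma^2=\eta/L$, where $\eta$ is a small constant. For $|\mu|\le6$, define the real function
$$w(\mu)=\mathbf E\{F_i(\mu+i\sigma Z);\ |\sigma Z|\le6\}.$$
Cauchy's estimate on circles of radius $L^{-1/2}$ and (5) give $|F_i'(\mu+iy)|\le C\sqrt L\,F_i(\mu)e^{2C_iLy^2}$. Hence $w/F_i=1+O(\sqrt\eta)+o(1)$. For small $\eta$, we get $0<w\le2B$.

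Set $\tilde F_i(x)=\int_{-6}^6w(\mu)\phi_{\sigma^2}(x-\mu)\,d\mu$. This is the expectation of $F_i(x+\sigma Z'+i\sigma Z)$ on the event that its argument lies in $[-6,6]+i[-6,6]$. For $|x|\le3$, this square contains the disc of radius $3$ about $x$. The mean value property and (5) give
$$|\tilde F_i(x)-F_i(x)|\le C\exp\{CL-9L/(2\eta)\}\le e^{-B'L},$$
if $\eta$ is small enough.

**A partition of unity.** Return to the original coordinates. Let $s_i=\eta_0r_i^2/L$, where $\eta_0$ is small in terms of $B'$. Define
$$\Phi_i(x)=\int_{x_i}^\infty\phi_{s_i}(x-\mu)\,d\mu,\qquad \chi_i(x)=\int_{x_i}^{x_{i+2}}\phi_{s_i}(x-\mu)\,d\mu\int_{x_{i-1}}^{x_{i+1}}\phi_{s_{i+1}}(x-\mu)\,d\mu.$$
Gaussian tail bounds give $\chi_i=\Phi_i-\Phi_{i+1}+O(e^{-B'L})$ on $\mathbb R$. They also give $\chi_i=O(e^{-B'L})$ outside $[x_{i-1},x_{i+2}]$, an interval contained in $I_i=[x_i-3r_i,x_i+3r_i]$. With $G_i=\chi_i\tilde F_i$, telescoping yields
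$$\sum_iG_i=\chi F+O(Ne^{-B'L})\quad\text{on }\mathcal X,$$
for a cutoff $\chi$ as in the statement.

Products of Gaussian functions are Gaussian. Thus $G_i$ is a positive integral of normal densities, with bounded total mass, means within $6r_i$ of $x_i$, and variance of order $r_i^2/L$.

**Passing to beta densities.** A Gaussian with such a mean and with variance $1/(2A)$ is proportional to
$$\exp\{Ax(1-x)+A_1x+A_2(1-x)\},\qquad 0\le A_1,A_2\le CA.$$
Expanding the three exponentials writes it on $\mathcal X$ as a positive series in the monomials $x^l(1-x)^m$. At each $x$, the terms are proportional to the probabilities of three independent Poisson variables with means $O(A)$. Discarding degrees above $CL/r_i^2$ therefore causes relative error at most $e^{-B'L}$.

So, for either class, $G_i$ is within $O(e^{-B'L})$ on $\mathcal X$ of a positive integral of densities $\varphi$. The total mass is bounded, and every $\varphi$ is at most $e^{3BL}$.

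**Reduction to $O(L)$ terms.** Each $\varphi$ is within $e^{-B'L}$, on $I_i\cap\mathcal X$, of a polynomial of degree $CL$. For Gaussians, this follows from Taylor's theorem, because $|\varphi|\le e^{CL}$ on the disc $|\zeta-x_i|\le6r_i$. For betas with small $r_i$, that disc stays away from $0$ and $1$, and
$$|\varphi(x+iy)|\le\varphi(x)\exp\{CLy^2/r_i^2\},$$
so the same argument applies. When $r_i$ is bounded below, the betas are already polynomials of degree $CL$.

By Carathéodory's theorem, there is a positive sum of $O(L)$ of these densities that matches three features of the integral: the averaged polynomial coefficients, the total mass, and the mass on $\mathcal X\setminus I_i$. It differs from $G_i$ by $O(e^{-B'L})$ in $L_1$ and by $O(e^{3BL})$ in $L_\infty$. By interpolation, the $L_p$ error is $O(e^{-(B+1)L})$. Summing over the $N\le BL$ indices completes the proof. ∎
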